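# Joining Probabilistic Preferences across Sessions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a probabilistic preference database, every session holds a random ranking, drawn from a Mallows model or from the more general Repeated Insertion Model (RIM). The known dichotomy for Conjunctive Queries (CQs) covers a single preference atom, and it is the same for the two families. We ask whether Mallows is ever easier to query than RIM. For each family, we classify all CQs without self joins as either solvable in polynomial time or #P-hard. The two classifications differ. Over RIM, it is hard to compute the probability that two voters both prefer some item to a given one. Over Mallows, every tree of comparisons by distinct voters is tractable, even when their reference rankings are unrelated, while every cycle is hard. The algorithm reduces a tree to one cut in each ranking, and uses the fact that a Mallows cut can be scanned in any order.

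**CCS Concepts:** Theory of computation → Database theory; Mathematics of computing → Probabilistic inference problems

**Keywords:** Probabilistic Preferences; Mallows Model; Repeated Insertion Model; Dichotomy

## 1. INTRODUCTION

Many questions about preferences compare several people. A proposed film is a poor choice for a group if all members prefer some other film to it. A chain of exchanges is possible only if each participant prefers what she receives to what she gives. When preferences are uncertain, such questions become joins between independent random rankings.

Kenig, Kimelfeld, Ping and Stoyanovich [10] introduced *Probabilistic Preference Databases* (PPDs), in which such joins can be expressed. A PPD has ordinary relations and a collection of *sessions*, each with its own ranking model. The models come from the Repeated Insertion Model (RIM) [6] or from its best-known special case, the Mallows model [14]. For Conjunctive Queries (CQs) with no self joins and a *single* preference atom, they proved that the *itemwise* CQs are tractable and all others are #P-hard. Their algorithm works for every RIM, and their lower bound holds already for Mallows.

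This paper asks whether the two families always behave alike. *Is there a query that is tractable over Mallows but hard over RIM, and which queries are of this kind?*

The algorithm of [10] scans the items in the order of the reference ranking. Two sessions may have unrelated reference rankings, and then no scan follows both. We show that over RIM this obstacle is real: the join of two fixed sessions on one item variable is already #P-hard. Over Mallows it can be avoided. The set of items above a given item has a product distribution once its size is fixed, so it can be scanned in any order. We show that a tree of comparisons depends on just one such set in each ranking.

We then determine the exact boundary for both families, for all CQs without self joins. The CQs may have any number of preference atoms, session variables, constants and ordinary atoms. Six rules generate the tractable CQs over Mallows. The same rules generate the tractable CQs over RIM when every tree is limited to one edge.

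The work that followed [10] gave a query engine [2], algorithms for the probability of a partial order over one RIM [8], and solvers for hard queries [15]. There, each comparison pattern is matched within one session. Conditioning one Mallows model on a partial order is #P-hard [13], and election outcomes over random voters are studied in [9]. To our knowledge, no earlier work classifies joins across sessions.

Several of our tools are known. The rules for independent joins and projections are those of Dalvi and Suciu [4]. Paths through deterministic atoms play a role similar to the one they have in [17]. The factorization of Mallows over blocks of a ranking is classical (see [7, 11]). Our algorithm combines it with the semijoins of Yannakakis [19] and with the idea, from [10], of partitioning the worlds by a unique extremal witness.

In summary, we make three contributions. First, we give a polynomial-time algorithm for trees of comparisons across Mallows sessions. Second, we prove dichotomies for Mallows and for RIM that remove the single-atom restriction from the dichotomy of [10]. Third, we thereby identify the CQs without self joins that separate the two families.

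## 2. PRELIMINARIES

This section recalls the framework of [10] and the counting problems that we reduce from.

### 2.1 Ranking Models

A *ranking* lists a finite nonempty set of items from best to worst. An item is *above* the items that follow it. We write $\boldsymbol\tau^{\mathrm{rev}}$ for the reverse of $\boldsymbol\tau$, and $\mathrm{dist}(\boldsymbol\tau,\boldsymbol\sigma)$ for the number of pairs on which two rankings disagree.

The model $\mathsf{RIM}(\boldsymbol\sigma,\Pi)$ has a *reference ranking* $\boldsymbol\sigma=\langle\sigma_1,\dots,\sigma_m\rangle$. It starts from the empty list and, independently for $i=1,\dots,m$, inserts $\sigma_i$ at position $j\in\{1,\dots,i\}$ with probability $\Pi(i,j)$.

For a *dispersion* $\phi\in(0,1]$, let $[k]=1+\phi+\dots+\phi^{k-1}$ and $[k]!=[1]\cdots[k]$. The model $\mathsf{MAL}(\boldsymbol\sigma,\phi)$ gives $\boldsymbol\tau$ the probability $\phi^{\mathrm{dist}(\boldsymbol\tau,\boldsymbol\sigma)}/[m]!$. It is the RIM with $\Pi(i,j)=\phi^{i-j}/[i]$ [6], and it is uniform when $\phi=1$.

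### 2.2 Databases and Queries

A schema has ordinary symbols (*o-symbols*) and preference symbols (*p-symbols*). A **RIM**-PPD assigns a relation to each o-symbol. To each p-symbol it assigns a set of tuples, called *sessions*, with a RIM model for each. In a **MAL**-PPD all models are Mallows. Item sets, reference rankings and parameters may differ between sessions, and the parameters are rationals given in binary. A possible world draws the rankings of all sessions independently.

A Boolean CQ $Q$ is an existentially quantified conjunction of *o-atoms* and *p-atoms*. The p-atom $P(\mathbf s;l;r)$ states that $l$ is above $r$ in the session $\mathbf s$ of $P$. We call $l$ and $r$ its *item terms*, and omit $\mathbf s$ when it is empty. To *evaluate* $Q$ is to compute the probability $\Pr(Q)$ that it holds. We use data complexity, so $Q$ is fixed.

**All CQs in this paper are Boolean and have no self joins**, that is, no symbol occurs twice. Atoms such as $P(\mathtt{Ann};x;y)$ and $P(\mathtt{Bob};y;z)$ are covered as well, since they match disjoint sets of sessions and can be given distinct symbols.

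Both families are closed under reversing the random ranking. For Mallows we reverse $\boldsymbol\sigma$, and for RIM we reverse each row of $\Pi$. Hence, *we may swap the item terms of any p-atom* without changing the complexity.

**EXAMPLE 2.1.** Our running example concerns films. Ann, Bob and Cat rank films, Sound and Screen rank the versions of each film, and actors and directors rank one another. Each underscore is a variable that occurs once.

$$\begin{aligned}
Q_1()&\leftarrow \mathrm{Ann}(x;\mathtt{Jaws}),\ \mathrm{Bob}(x;\mathtt{Jaws})\\
Q_2()&\leftarrow \mathrm{Comedy}(x),\ \mathrm{Ann}(x;y),\ \mathrm{Bob}(y;z),\ \mathrm{Cat}(z;w),\ \mathrm{Drama}(w)\\
Q_3()&\leftarrow \mathrm{Ann}(x;y),\ \mathrm{Bob}(y;z),\ \mathrm{Cat}(z;x)\\
Q_4()&\leftarrow \mathrm{Ann}(x;\mathtt{Jaws}),\ \mathrm{Sequel}(x,y),\ \mathrm{Bob}(y;\mathtt{Jaws})\\
Q_5()&\leftarrow \mathrm{Sound}(x;\mathtt{dubbed};\mathtt{original}),\ \mathrm{Ann}(x;y),\ \mathrm{Screen}(y;\mathtt{3D};\mathtt{2D})\\
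Q_6()&\leftarrow \mathrm{Actor}(u;v;\_),\ \mathrm{Director}(v;u;\_)
\end{aligned}$$

For instance, $Q_1$ asks whether Jaws is Pareto dominated. None of these CQs is classified in [10]. □

### 2.3 Hard Counting Problems

Hardness is under polynomial-time Turing reductions. We use the #P-hardness of counting each of the following.

- Independent sets of a bipartite graph [16].
- Perfect matchings of a 3-regular bipartite graph [3].
- Linear extensions of a partial order of height two [5, Theorem 1.1].
- Rankings that preserve every comparison on which two given rankings $\boldsymbol\alpha$ and $\boldsymbol\beta$ agree [5, Theorems 1.3 and 1.4].

We denote the last number by $\mathrm{ext}(\boldsymbol\alpha,\boldsymbol\beta)$. By considering each pair of items, we get

$$\mathrm{dist}(\boldsymbol\tau,\boldsymbol\alpha)+\mathrm{dist}(\boldsymbol\tau,\boldsymbol\beta)\ \ge\ \mathrm{dist}(\boldsymbol\alpha,\boldsymbol\beta),\tag{1}$$

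with equality for exactly these $\mathrm{ext}(\boldsymbol\alpha,\boldsymbol\beta)$ rankings $\boldsymbol\tau$ (cf. [1]).

A reduction to **MAL**-PPDs may use sessions with a *fixed* ranking. To see this, give all such sessions a common dispersion $\phi$. The product of $\Pr(Q)$ and their normalizers is a polynomial in $\phi$ of polynomial degree, and interpolation gives its value at $\phi=0$.

## 3. SAFE QUERIES

In this section we define the tractable CQs and state the dichotomies.

### 3.1 Terminology

The *key* of a p-atom $A=P(\mathbf s;l;r)$, denoted $\mathrm{key}(A)$, is the set of variables in $\mathbf s$. The atom is *keyless* if its key is empty. A variable is *ranked in* $A$ if it is an item term of $A$ and is not in $\mathrm{key}(A)$. A *root* is a variable that is in the key of every p-atom.

A variable is *idle* if it occurs exactly once in $Q$, and does so as an item term. Thus $P(\mathbf s;x;\_)$ says only that $x$ is an item of the session other than the last. A p-atom is *weak* if it has two idle variables, or if it is keyless and has an idle variable.

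A CQ is *void* if some p-atom has two identical item terms, in which case its probability is zero. We write $Q[x:=c]$ for the result of replacing $x$ by the constant $c$, and $Q[x]$ when $c$ is a new constant.

The *comparison graph* $G_Q$ is a multigraph with one edge for each keyless p-atom, joining its item terms. Each occurrence of a constant is a separate node. Let $X$ be the set of variables of $G_Q$. We call $Q$ *tree-shaped* if $G_Q$ is a tree with at least one edge, and the remaining atoms can be partitioned into possibly empty CQs $Q_x$, for $x\in X$, such that:

- no two of them share a variable;
- $Q_x$ contains no variable of $X$ other than $x$;
- $x$ is in the key of every p-atom of $Q_x$.

**DEFINITION 1 (SAFE CQ).** *The* safe *CQs are generated by the following rules.*

1. *A CQ without p-atoms is safe.*
2. *A conjunction of two safe CQs with no common variable is safe.*
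3. *If $v$ is a root of $Q$ and $Q[v]$ is safe, then $Q$ is safe.*
4. *If declaring a weak atom of $Q$ to be an o-atom gives a safe CQ, then $Q$ is safe.*
5. *If $Q$ is tree-shaped and every $Q_x[x]$ is safe, then $Q$ is safe.*
6. *$Q$ is safe if it has exactly two p-atoms and, for distinct variables $u$ and $v$, one has the key $\{u\}$ and compares $v$ with an idle variable, while the other has the key $\{v\}$ and compares $u$ with an idle variable.*

*A CQ is* strongly safe *if it can be generated with Rule 5 applied only to trees with one edge.*

Both properties are decidable, since the rules refer only to simpler CQs. Neither depends on the identity of the constants.

### 3.2 The Dichotomies

**THEOREM 3.1.** *Let $Q$ be a non-void CQ without self joins. If $Q$ is safe, then it can be evaluated in polynomial time on* **MAL**-*PPDs. Otherwise, its evaluation on* **MAL**-*PPDs is #P-hard.*

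**THEOREM 3.2.** *Let $Q$ be a non-void CQ without self joins. If $Q$ is strongly safe, then it can be evaluated in polynomial time on* **RIM**-*PPDs. Otherwise, its evaluation on* **RIM**-*PPDs is #P-hard.*

Hence, unless #P ⊆ FP, Mallows is easier than RIM on precisely the non-void CQs that are safe but not strongly safe.

**EXAMPLE 3.3.** The CQs $Q_1$ and $Q_2$ are tractable over Mallows and hard over RIM. The CQs $Q_3$ and $Q_4$ are hard over both. Note that $Q_4$ is acyclic, so acyclicity in the usual sense does not suffice. The CQ $Q_5$ is strongly safe by Rule 5, although it has the shape of the basic hard query $R(x),S(x,y),T(y)$ of [4]. Finally, $Q_6$ is strongly safe by Rule 6, and becomes hard if either underscore is replaced by a constant. □

We prove the upper bounds in Section 4 and the lower bounds in Section 5.

## 4. INFERENCE ON SEVERAL RANKINGS

We first solve an inference problem on independent rankings, and then reduce the evaluation of safe CQs to it.

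### 4.1 Cuts

The *cut* of a ranking at an item $\xi$, called the *pivot*, is the set of items above $\xi$. In the next two lemmas, $\xi=\sigma_t$ and $S$ is a set of items other than $\xi$.

**LEMMA 4.1.** *Let $c_i=|S\cap\{\sigma_1,\dots,\sigma_{i-1}\}|$. The insertion positions $j_1,\dots,j_m$ produce the cut $S$ if and only if, for all $i$:*

- *$j_i\le c_i+1$ when $\sigma_i\in S$;*
- *$j_i=c_i+1$ when $i=t$;*
- *$j_i\ge c_i+1$ when $\sigma_i\notin S$ and $i<t$;*
- *$j_i\ge c_i+2$ when $\sigma_i\notin S$ and $i>t$.*

PROOF. The cut is $S$ exactly when every intermediate list consists of its items from $S$, then $\xi$ if present, and then the other items. The stated positions are those that preserve this form. □

So, in a RIM the probability of $S$ is a product with one factor per item. That factor depends on the running count $c_i$, which ties the computation to the reference order. For Mallows this dependence can be removed.

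**LEMMA 4.2.** *In $\mathsf{MAL}(\boldsymbol\sigma,\phi)$, the probability of the cut $S$ is*

$$g(|S|)\prod_{\sigma_i\in S}\phi^{\,i}\prod_{\sigma_i\notin S,\ i<t}\phi,\qquad\text{where}\quad g(k)=\phi^{-k(k+1)/2}\,\frac{[k]!\,[m-1-k]!}{[m]!}.$$

PROOF. Let $k=|S|$. A ranking with cut $S$ disagrees with $\boldsymbol\sigma$ on $\sum_{\sigma_i\in S}i-k(k+1)/2$ pairs that have exactly one item in $S$. It also disagrees on the pair $\{\sigma_i,\xi\}$ for each $\sigma_i\notin S$ with $i<t$. All other disagreements lie within $S$ or within the items below $\xi$. Summing over the orders of these two sets gives $[k]!\,[m-1-k]!$. □

### 4.2 Algorithm Description

Let $\boldsymbol\tau_1,\dots,\boldsymbol\tau_d$ be independent random rankings over item sets $I_1,\dots,I_d$, with pivots $\xi_e\in I_e$. Let $I$ be the union of these sets, and let $m=|I|$. For $o\in I$, the vector $\mathrm{side}(o)$ records for each $e$ whether $o$ is above $\xi_e$, equal to $\xi_e$, below $\xi_e$, or absent from $I_e$.

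**THEOREM 4.3.** *Fix $d$. Suppose that $\boldsymbol\tau_1$ follows a RIM and $\boldsymbol\tau_2,\dots,\boldsymbol\tau_d$ follow Mallows models. Given rational weights $w_o(\mathbf a)$ for all items $o$ and side vectors $\mathbf a$, we can compute*

$$\mathbb E\prod_{o\in I}w_o(\mathrm{side}(o))$$

*in polynomial time, using $O(m^{d+1})$ arithmetic operations.*

PROOF. Let $f_1(o,a,c)$ be the probability of the positions that Lemma 4.1 allows for an item $o$ on side $a$ when the running count is $c$. For $e\ge2$, let $f_e(o,a)$ be the factor of $o$ in Lemma 4.2, and let $g_e$ be the function $g$ of that lemma. A factor that does not appear is 1.

Scan $I$ in an order that lists $I_1$ in the reference order of $\boldsymbol\tau_1$. Maintain a table $F(c_1,\dots,c_d)$, where $c_e$ counts the scanned items above $\xi_e$. Initially $F(\mathbf 0)=1$ and all other entries are zero. To process $o$, go over all $\mathbf c$ and all side vectors $\mathbf a$ that are possible for $o$, and add

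$$F(\mathbf c)\cdot w_o(\mathbf a)\cdot f_1(o,a_1,c_1)\cdot\prod_{e\ge2}f_e(o,a_e)$$

to the entry of the next table in which $c_e$ is incremented whenever $a_e$ is "above." At the end, return $\sum_{\mathbf c}F(\mathbf c)\prod_{e\ge2}g_e(c_e)$.

By the two lemmas and independence, each tuple of cuts contributes its probability times its weight. There are $m$ steps with $O(m^d)$ entries each. All entries have a common denominator of polynomial length, and numerators of polynomial length. □

For example, Theorem 4.3 gives the probability that an item is the Condorcet winner among a fixed number of Mallows voters.

### 4.3 From Trees to Cuts

Let $Q$ be tree-shaped, and suppose that the probabilities $\Pr(Q_x[x:=o])$ are known. We may assume that the session of each of the $d$ edges of $G_Q$ exists, since otherwise $\Pr(Q)=0$. Let $\boldsymbol\tau_e$ be the ranking of the edge $e$.

For a variable $x\in X$, let $U_x$ be the random set of items $o\in I$ for which $Q_x[x:=o]$ holds. For a constant node $x$, let $U_x$ contain just that constant. The events $o\in U_x$ depend on disjoint sets of sessions, because $Q$ has no self joins and $x$ is in every key of $Q_x$. So they are mutually independent, and independent of the $\boldsymbol\tau_e$.

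Direct $G_Q$ away from a node $x_0$, and swap item terms so that every atom has the parent on the left. Going up from the leaves, define $C_x$ as the set of $o\in U_x$ such that, for every edge $e$ from $x$ to a child $y$, the item $o$ is above some member of $C_y$ in $\boldsymbol\tau_e$. Then $Q$ holds if and only if $C_{x_0}\neq\emptyset$.

The *true pivot* of the edge $e$ from $x$ to $y$ is the last item of $\boldsymbol\tau_e$ that belongs to $C_y$, if there is one. When $Q$ holds, all true pivots exist. For any tuple $\boldsymbol\xi\in\prod_e I_e$, let

$$C_x^{\boldsymbol\xi}=\{o\in U_x\mid o\text{ is above }\xi_e\text{ in }\boldsymbol\tau_e\text{ for every edge }e\text{ from }x\text{ to a child}\}.$$

**LEMMA 4.4.** *The tuple $\boldsymbol\xi$ consists of the true pivots if and only if, for every edge $e$ with child $y$,*

$$\xi_e\in C_y^{\boldsymbol\xi},\ \text{ and no item below }\xi_e\text{ in }\boldsymbol\tau_e\text{ is in }C_y^{\boldsymbol\xi}.\tag{2}$$

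*In that case, $C_x^{\boldsymbol\xi}=C_x$ for all $x$.*

PROOF. If $\boldsymbol\xi$ gives the true pivots of the edges from $x$ to its children, then $C_x^{\boldsymbol\xi}=C_x$. This proves the "only if" direction and the last claim. For the converse, use induction from the leaves. Once the pivots below $y$ are known to be true, we have $C_y^{\boldsymbol\xi}=C_y$, and (2) says that $\xi_e$ is the true pivot. □

For a fixed $\boldsymbol\xi$, condition (2) is a conjunction of one requirement per item $o$. That requirement depends only on $\mathrm{side}(o)$ and on which sets $U_x$ contain $o$. Let $w_o^{\boldsymbol\xi}(\mathbf a)$ be the probability, over these memberships, that it holds when $\mathrm{side}(o)=\mathbf a$. Let $\bar w_o^{\boldsymbol\xi}(\mathbf a)$ be the probability that it holds and also $o\notin C_{x_0}^{\boldsymbol\xi}$. Each weight is a sum of a constant number of known terms. Since the true pivots are unique,

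$$\Pr(Q)=\sum_{\boldsymbol\xi}\Big(\mathbb E\prod_{o}w_o^{\boldsymbol\xi}(\mathrm{side}(o))-\mathbb E\prod_{o}\bar w_o^{\boldsymbol\xi}(\mathrm{side}(o))\Big).\tag{3}$$

Theorem 4.3 evaluates (3) with $O(m^{2d+1})$ operations, provided that at most one of the $d$ sessions is not Mallows.

### 4.4 Evaluating Safe Queries

We prove the upper bounds of Theorems 3.1 and 3.2 by following the derivation of $Q$. If a substitution makes a CQ void, we return zero.

*Rules 1–3.* Rule 1 is ordinary query evaluation, and under Rule 2 the probabilities multiply. Under Rule 3, the CQs $Q[v:=c]$ use disjoint sets of sessions, so $\Pr(Q)=1-\prod_c(1-\Pr(Q[v:=c]))$.

*Rule 4.* An atom with two idle variables only tests whether its session has at least two items, so we replace its models by arbitrary fixed rankings. Otherwise, the weak atom refers to one session, and we may assume that its right term is idle. Only the last item of that session matters. The last item is $\sigma_i$ with probability $\Pi(i,i)\prod_{k>i}(1-\Pi(k,k))$. We condition on it, and replace the model by a fixed ranking that ends with it.

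*Rule 5.* We compute the numbers $\Pr(Q_x[x:=o])$ recursively and apply (3). This works for every $d$ over Mallows, and for $d=1$ over RIM.

*Rule 6.* Assume that both idle variables are on the right. Form a bipartite graph on the sessions $i$ of the first atom and $j$ of the second, identified with the values of $u$ and $v$. Join $i$ and $j$ if each is an item of the other's session and the o-atoms are satisfiable with $u=i$ and $v=j$. A node *picks* the edge to its last item, if there is such an edge. The picks are independent, their probabilities are known, and $Q$ fails exactly when every edge is picked.

We treat each connected component separately. If it has more edges than nodes, some edge is always unpicked. If it has equally many, there are two ways to pick all edges: the unique cycle is oriented in either direction, and all other nodes point towards it. If it is a tree, assign each edge to a node that picks it. One node is left over, and all others point towards it, so that node and its own pick determine the outcome. In each case we can list the distinct outcomes and add their probabilities.

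The recursion has constant depth and polynomial branching, so the total time is polynomial.

## 5. HARDNESS

In this section $Q$ is non-void. We call $Q$ *hard* if its evaluation is #P-hard on **MAL**-PPDs, and hence on **RIM**-PPDs. We list the hard configurations, whose proofs are in the appendix, and then show that the list is complete.

### 5.1 Hard Configurations

Two p-atoms are *parallel* if the same two variables are ranked in both.

**LEMMA 5.1.** *A CQ with parallel atoms is hard.*

We call $Q$ *reduced* if it has no parallel atoms and no weak atoms. The next lemma is the only one that distinguishes the two families.

**LEMMA 5.2.** *If $Q$ is reduced and two keyless atoms share a variable, then evaluating $Q$ on* **RIM**-*PPDs is #P-hard.*

**LEMMA 5.3.** *If $Q$ is reduced and $G_Q$ has a cycle, then $Q$ is hard.*

A cycle such as $Q_3$ has no ordinary relation in which to encode an instance. The proof of Lemma 5.3 encodes it in two reference rankings, and recovers the answer from one coefficient of a power series in the dispersion.

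The *link graph* of $Q$ has the non-idle variables as nodes. Two of them are *linked* if they occur together in an o-atom, or in a p-atom that has at least one of them in its key. Keyless atoms create no links. The non-idle variables of any other atom lie in one component of the link graph.

**LEMMA 5.4.** *If $Q$ is reduced and two distinct variables of $G_Q$ are connected in the link graph, then $Q$ is hard.*

A *fork* consists of distinct p-atoms $A$ and $B$ and an induced path $z_0,\dots,z_k$ of the link graph, with $k\ge1$, such that:

- $z_k$ is the only variable of the path in $\mathrm{key}(B)$, and it does not occur in $A$;
- either $z_0\in\mathrm{key}(A)$, or $A$ is keyless and $z_0$ is the only variable of the path in $A$.

**LEMMA 5.5.** *A reduced CQ with a fork is hard.*

A *crossing* is a tuple $(A,B,u,v)$ such that $u$ is in $\mathrm{key}(A)$ and ranked in $B$, while $v$ is in $\mathrm{key}(B)$ and ranked in $A$. It is *thin* if both $A$ and $B$ have an idle variable.

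**LEMMA 5.6.** *A reduced CQ with a crossing $(A,B,u,v)$ is hard in each of the following cases.*

1. *The crossing is not thin.*
2. *It is thin, and some p-atom has both $u$ and $v$ in its key.*
3. *It is thin, and $(A',B,u,v)$ is a thin crossing for some $A'\neq A$.*

### 5.2 Completeness

We first treat CQs in which every p-atom has a nonempty key. A CQ is *connected* if it is not a conjunction of two nonempty CQs with no common variable.

**LEMMA 5.7.** *Let $Q$ be connected and reduced, with at least one p-atom, no keyless atom and no root. Then $Q$ is hard or satisfies Rule 6.*

PROOF. We may assume that neither Lemma 5.5 nor Lemma 5.6 applies. The link graph is connected. We make two observations.

(a) *If a path from $\mathrm{key}(A)$ to $\mathrm{key}(B)$ avoids $\mathrm{key}(A)\cap\mathrm{key}(B)$, then the ends $u,v$ of any shortest such path give a thin crossing $(A,B,u,v)$.* Indeed, a shortest path is induced and meets each key only at the corresponding end. If $v$ does not occur in $A$, or $u$ does not occur in $B$, we have a fork. So we have a crossing, and it is thin by Lemma 5.6(1).

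(b) *In a thin crossing $(A,B,u,v)$, we have $\mathrm{key}(A)\setminus\mathrm{key}(B)=\{u\}$ and $\mathrm{key}(B)\setminus\mathrm{key}(A)=\{v\}$.* Any $u'$ in the first set is linked to $v$, so by (a) it is ranked in $B$. The only non-idle variable ranked in $B$ is $u$. The second equality is symmetric.

Let $\mathrm{at}(z)$ be the set of p-atoms with $z$ in their key, and choose $u$ with $\mathrm{at}(u)$ maximal under inclusion. Since $u$ is not a root and no atom is keyless, some $w$ has $\mathrm{at}(w)\not\subseteq\mathrm{at}(u)$. Take such a $w$ closest to $u$. Pick $B\in\mathrm{at}(w)\setminus\mathrm{at}(u)$ and, by maximality, $A\in\mathrm{at}(u)\setminus\mathrm{at}(w)$. On a shortest path from $u$ to $w$, only $w$ is in $\mathrm{key}(B)$, and $w\notin\mathrm{key}(A)$. By (a) and (b), there is a thin crossing $(A,B,u,v)$.

Suppose that some $z$ is in $\mathrm{key}(A)\cap\mathrm{key}(B)$. Since $B\in\mathrm{at}(z)\setminus\mathrm{at}(u)$, maximality gives some $C\in\mathrm{at}(u)\setminus\mathrm{at}(z)$. As $u$ and $z$ are linked, $(C,B,u,z)$ is a thin crossing by (a). Then (b) gives $v\in\mathrm{key}(C)$, so Lemma 5.6(2) applies, a contradiction. Hence $\mathrm{key}(A)=\{u\}$ and $\mathrm{key}(B)=\{v\}$.

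Now suppose that there is a third p-atom $C$. By Lemma 5.6(2), its key misses $u$ or $v$, say $v$. Then the keys of $C$ and $B$ are disjoint, so (a) gives a thin crossing of $C$ and $B$. It must be $(C,B,u,v)$, so Lemma 5.6(3) applies, a contradiction. Thus Rule 6 holds. □

PROOF OF THE LOWER BOUNDS IN THEOREMS 3.1 AND 3.2. Call a CQ *bad* if it is not safe (for Mallows) or not strongly safe (for RIM). Let $Q$ be bad. We use induction on the sum of the numbers of atoms, p-atoms and variables.

*$Q$ is not connected.* One of its parts is bad. We make the other part true in all worlds.

*$Q$ has a root $v$.* Then $Q[v]$ is bad. Let $c$ be its new constant. Given an input for $Q[v]$, delete the sessions that do not have $c$ in the positions of $v$. Now $Q$ and $Q[v]$ are equivalent.

*$Q$ has a weak atom.* Declaring it an o-atom gives a bad CQ, and the weak atom can simulate any relation given for that o-atom. If there are two idle variables, we create a two-item session for each session tuple in the relation. Otherwise, say the right term is idle. We use a fixed ranking that lists the allowed values of the left term above one new item.

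So, by Lemma 5.1, we may assume that $Q$ is connected and reduced, and has no root. If it has no keyless atom, Lemma 5.7 applies. If it consists of a single keyless atom, that atom compares two constants and $Q$ is not bad. In the remaining case every atom has a non-idle variable, and by connectivity every component of the link graph contains a variable of $X$. By Lemma 5.4, we may assume that it contains exactly one.

Let $Q_x$ consist of the atoms, other than the keyless p-atoms, whose non-idle variables lie in the component of $x$. Suppose that a p-atom $B$ of $Q_x$ does not have $x$ in its key. Then a keyless atom containing $x$, the atom $B$, and a shortest path from $x$ to $\mathrm{key}(B)$ form a fork, and Lemma 5.5 applies.

Otherwise, note that $G_Q$ is connected because $Q$ is. By Lemma 5.3 we may assume that it is a tree, so $Q$ is tree-shaped. For RIM, Lemma 5.2 lets us also assume that it has one edge. Hence some $Q_x[x]$ is bad, and in particular has a p-atom. We reduce from it by forcing $x=c$ as in the case of a root, and making the rest of $Q$ true in all worlds for $x=c$. □

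## 6. CONCLUDING REMARKS

Mallows and RIM have the same tractable CQs when there is one preference atom, but not when sessions are joined. For CQs without self joins, the whole difference lies in the size of the trees allowed by Rule 5.

Two limitations suggest further work. First, we do not treat several comparisons within one session, which the itemwise algorithm of [10] allows. Combining these with joins across sessions requires several cuts in one ranking, and Lemma 4.2 covers only one. Second, our lower bounds treat the dispersions as part of the input. We do not know whether Theorem 3.1 still describes the boundary when all sessions share one fixed dispersion below 1.

## APPENDIX

## A. ADDITIONAL PROOFS

Several reductions below use polynomial interpolation in the standard way (see, e.g., [18]).

### A.1 Canonical Databases

Give each variable $z$ a finite domain $D_z$. The domains are pairwise disjoint and avoid the constants of $Q$. For a constant $c$, let $D_c=\{c\}$. Let $\Theta$ be a nonempty set of assignments with $\theta(z)\in D_z$ for all $z$.

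In the *canonical database* of $\Theta$, the relation of an o-atom holds the images of the atom under $\Theta$. A p-atom $P(\mathbf s;l;r)$ has the sessions $\theta(\mathbf s)$. The *left items* and *right items* of a session are the values $\theta(l)$ and $\theta(r)$, over the assignments $\theta\in\Theta$ that yield this session. The session has a fixed ranking with the left items above the right ones.

A *variant* replaces the models of some sessions. It may add new items, each to a single session. An atom *accepts* $\theta$ in a world if it holds under $\theta$, possibly after changing the values of its idle variables. Otherwise it *rejects* $\theta$. An unchanged atom accepts all of $\Theta$.

**LEMMA A.1.** *Let $Q$ have no parallel atoms, and let $h$ satisfy $Q$ in a world of a variant. Then $h(z)\in D_z$ for every non-idle $z$, and on every linked pair $h$ agrees with some $\theta\in\Theta$.*

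PROOF. The first claim is clear if $z$ occurs in an o-atom or in a key. Otherwise $z$ is ranked in two p-atoms, where it is compared with terms $t$ and $t'$. So $h(z)$ is not a new item, and it lies in both $D_z\cup D_t$ and $D_z\cup D_{t'}$. If $h(z)\notin D_z$, then $t=t'$. As the atoms are not parallel, in one of them $t$ is a constant or a key variable. Its session contains just one item of $D_t$, namely $h(t)$. Thus $h(z)=h(t)$, which is impossible.

The second claim is clear for a pair in an o-atom or in a key. Otherwise, one variable is in the key of a p-atom and the other, $z$, is ranked in it. Then $h(z)$ is an item of $D_z$ in the session chosen by $h$, so it comes from an assignment that yields this session. □

Let $z_0,\dots,z_k$ be a path of the link graph, and let $(U,V,E)$ be a bipartite graph without isolated nodes. For an edge $ij$ with $i\in U$, let $\theta_{ij}$ map each of $z_0,\dots,z_{k-1}$ to its own copy of $i$, map $z_k$ to $j$, and map every other variable to a fixed value. The *path database* is the canonical database of these assignments. By Lemma A.1, every satisfying assignment agrees with some $\theta_{ij}$ on the non-idle variables. Hence, in a variant:

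> $Q$ holds if and only if some edge $ij$ is accepted by all changed atoms.

When a session has a single right item, we call that item its *marker*.

### A.2 Proof of Lemma 5.1

**LEMMA 5.1.** *A CQ with parallel atoms is hard.*

PROOF. Let $\mathcal A$, with $|\mathcal A|\ge2$, be the set of all p-atoms in which both $x$ and $y$ are ranked. Assume that each has $x$ on the left. Let $\boldsymbol\alpha$ and $\boldsymbol\beta$ rank a set $D$ of $n\ge2$ items. Let $\Theta$ map $x$ and $y$ to any two distinct items of $D$, and each other variable to its own fixed value.

Build the relations outside $\mathcal A$ as in a canonical database. Although $x$ and $y$ share a domain, the left and right items of each such session are disjoint, since an atom outside $\mathcal A$ that compares $x$ and $y$ has one of them in its key. Give each atom of $\mathcal A$ its single session, with the item set $D$. Then $Q$ holds exactly when all these rankings agree on some pair.

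If $|\mathcal A|=2$, use $\mathsf{MAL}(\boldsymbol\alpha,\phi)$ and $\mathsf{MAL}(\boldsymbol\beta^{\mathrm{rev}},\phi)$. Then $Q$ fails exactly when one ranking is the reverse of the other, so

$$([n]!)^2\Pr(\neg Q)=\sum_{\boldsymbol\tau}\phi^{\mathrm{dist}(\boldsymbol\tau,\boldsymbol\alpha)+\mathrm{dist}(\boldsymbol\tau,\boldsymbol\beta)}.$$

We interpolate this polynomial. By (1), its lowest nonzero coefficient is $\mathrm{ext}(\boldsymbol\alpha,\boldsymbol\beta)$.

If $|\mathcal A|\ge3$, make one ranking uniform, fix one to $\boldsymbol\alpha^{\mathrm{rev}}$, and fix the rest to $\boldsymbol\beta^{\mathrm{rev}}$. Then $\Pr(\neg Q)=\mathrm{ext}(\boldsymbol\alpha,\boldsymbol\beta)/n!$. □

### A.3 Proof of Lemma 5.2

**LEMMA 5.2.** *If $Q$ is reduced and two keyless atoms share a variable, then evaluating $Q$ on* **RIM**-*PPDs is #P-hard.*

PROOF. Assume that the shared variable $x$ is on the left in both atoms. Let $(U,V,E)$ be a bipartite graph of maximum degree $b\ge1$. Take the canonical database in which $x$ ranges over $E$ and all other variables are fixed. We change only the two sessions. By Lemma A.1, $Q$ fails exactly when their cuts at the markers share no edge.

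The first reference ranking starts with the marker. It continues with a block of $b$ items for each node of $U$, consisting of the incident edges and new padding items. The second is built in the same way from $V$.

For the moment, allow negative entries in $\Pi$, with each row still summing to 1. For $i\ge2$ and $0\le c\le i-2$, put $F_i(c)=\sum_{j\le c+1}\Pi(i,j)$. By Lemma 4.1, the item $\sigma_i$ contributes the factor $F_i(c_i)$ if it is in the cut, and $1-F_i(c_i)$ otherwise. We can choose $F_i$ freely and recover $\Pi$ by taking differences.

For the first item of a block, let $F_i\equiv1/2$. For every other item, let $F_i(c)$ be 0 if $b$ divides $c$, and 1 otherwise. By induction, the cuts of nonzero weight are the unions of blocks, and they have equal weights. Hence the formal value of $\Pr(\neg Q)$ is the number of independent sets divided by $2^{|U|+|V|}$.

To compute this value, use $\Pi_t(i,j)=(1-t)/i+t\,\Pi(i,j)$ in both sessions. Let $m$ bound the number of items in a session. As $|\Pi(i,j)|\le1$, these are valid insertion probabilities for $0\le t\le1/(m+1)$. Moreover, $\Pr(\neg Q)$ is a polynomial in $t$ of degree at most $2m$. We interpolate it and evaluate it at $t=1$. □

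### A.4 Proof of Lemma 5.3

**LEMMA 5.3.** *If $Q$ is reduced and $G_Q$ has a cycle, then $Q$ is hard.*

PROOF. The cycle has length at least three. Let $x,y,z$ be consecutive variables on it. Let $\boldsymbol\alpha$ and $\boldsymbol\beta$ rank a set $Y$ of $n$ items, let $N=\mathrm{dist}(\boldsymbol\alpha,\boldsymbol\beta)$, and let $L>N$.

*The database.* Let $y$ range over $Y$, let every other variable $w$ of the cycle range over $\{w_1,\dots,w_L\}$, and fix the remaining variables. Take the canonical database of all these assignments. Along the path from $x$ to $z$ that avoids $y$, give the atom of consecutive variables $(w;w')$ the fixed ranking $\langle w_1,w'_1,\dots,w_L,w'_L\rangle$. This path can be satisfied with $x=x_i$ and $z=z_j$ exactly when $i\le j$.

Assume that the two remaining atoms have the item terms $(y;x)$ and $(y;z)$. Give them Mallows rankings $\boldsymbol\tau_1$ and $\boldsymbol\tau_2$ with dispersion $\phi$ and reference rankings

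$$\langle\boldsymbol\alpha,x_1,\dots,x_L\rangle\qquad\text{and}\qquad\langle\boldsymbol\beta^{\mathrm{rev}},z_L,\dots,z_1\rangle .$$

Let $\boldsymbol\pi_1$ and $\boldsymbol\pi_2$ be their restrictions to $Y$. Let $r_i$ count the items of $Y$ below all of $x_1,\dots,x_i$ in $\boldsymbol\tau_1$. Let $s_i$ count those below all of $z_i,\dots,z_L$ in $\boldsymbol\tau_2$. Then $(r_i)$ is nonincreasing, $(s_i)$ is nondecreasing, and $Q$ fails exactly when

$$\text{for all }i,\text{ the last }r_i\text{ items of }\boldsymbol\pi_1\text{ and the last }s_i\text{ items of }\boldsymbol\pi_2\text{ cover }Y.\tag{4}$$

Expand $\Pr(\neg Q)$ as a power series in $\phi$, and let $c_L$ be its coefficient of $\phi^{nL+N}$. We can compute $c_L$, since $([n+L]!)^2\Pr(\neg Q)$ is a polynomial that we can interpolate. We claim that for $L>N$,

$$c_L=\mathrm{ext}(\boldsymbol\alpha,\boldsymbol\beta)\binom{L-1}{n}+(\text{a polynomial in }L\text{ of degree less than }n).\tag{5}$$

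The $n$th finite difference over $L=N+1,\dots,N+n+1$ then gives $\mathrm{ext}(\boldsymbol\alpha,\boldsymbol\beta)$.

*The distribution of $(r_i)$.* Put $r_0=n$. The item $x_i$ is inserted above exactly $j$ items with probability $\phi^j/[n+i]$, and then $r_i=\min(r_{i-1},j)$. Let $u_i=n+i-r_i$, which is strictly increasing in $i$. Given $\boldsymbol\pi_1$ and the earlier steps, a step with $r_i=r_{i-1}$ has probability $\phi^{r_i}[u_i]/[n+i]$. A step to a given $r_i<r_{i-1}$ has probability $\phi^{r_i}/[n+i]$. Therefore,

$$\Pr(\boldsymbol\pi_1,r_1,\dots,r_L)=\phi^{\mathrm{dist}(\boldsymbol\pi_1,\boldsymbol\alpha)+\sum_{i=1}^L r_i}\prod_{u\in\Omega}\frac{1-\phi}{1-\phi^u},\tag{6}$$

where $\Omega$ consists of the integers in $(u_L,n+L]$ and in the intervals $(u_{i-1},u_i]$ with $r_i<r_{i-1}$. The symmetric formula holds for $\boldsymbol\pi_2,s_L,\dots,s_1$.

*Profiles.* Split the sequence $(r_i,s_i)_{i=1}^L$ into maximal constant runs, of lengths $\ell_1,\dots,\ell_t$. Its *profile* consists of $\boldsymbol\pi_1$, $\boldsymbol\pi_2$ and the list of values of the runs. By monotonicity these values are distinct, so the set of profiles is finite and independent of $L$.

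Condition (4) depends only on the profile. Fix a profile that satisfies it, and let $e_a\ge0$ be the value of $r_i+s_i-n$ on the $a$th run. The profile expresses each member of $\Omega$ as a positive constant plus a sum of some of the $\ell_a$, and likewise for $\boldsymbol\tau_2$. By (6), the probability of this profile with lengths $\ell_1,\dots,\ell_t$ is $\phi^{nL}$ times the value at $T_a=\phi^{\ell_a}$ of

$$\phi^{\mathrm{dist}(\boldsymbol\pi_1,\boldsymbol\alpha)+\mathrm{dist}(\boldsymbol\pi_2,\boldsymbol\beta^{\mathrm{rev}})}\;T_1^{e_1}\cdots T_t^{e_t}\;F(\phi,T_1,\dots,T_t).\tag{7}$$

Here $F$ is a formal power series with constant term 1 that depends only on the profile.

A monomial $\phi^c\prod_aT_a^{k_a}$ of (7) contributes its coefficient to $c_L$ once for each choice of positive lengths with

$$\textstyle\sum_a\ell_a=L\qquad\text{and}\qquad c+\sum_ak_a\ell_a=N.$$

Only the finitely many monomials with exponents at most $N$ can contribute. Call a run *free* if $k_a=0$, and let $b$ be the number of free runs. The other lengths range over a finite set independent of $L$, and their sum $\lambda$ is at most $N$. The free lengths can then be chosen in $\binom{L-\lambda-1}{b-1}$ ways, or in none if $b=0$. So the contribution is a polynomial in $L$ of degree at most $b-1$.

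*The leading term.* A free run has $e_a=0$, so $b\le n+1$. Suppose that $b=n+1$. Then all values $(r,n-r)$ occur, and (4) forces $\boldsymbol\pi_2=\boldsymbol\pi_1^{\mathrm{rev}}$. By (1) we get $c\ge N$. Hence $c=N$, all runs are free, and $\boldsymbol\pi_1$ attains equality in (1). For each such $\boldsymbol\pi_1$ there is exactly one profile of this kind. Its monomial comes from the constant term of $F$ and contributes $\binom{L-1}{n}$. This proves (5). □

### A.5 Proof of Lemma 5.4

**LEMMA 5.4.** *If $Q$ is reduced and two distinct variables of $G_Q$ are connected in the link graph, then $Q$ is hard.*

PROOF. Take a shortest path $z_0,\dots,z_k$ between distinct variables of $X$. Its inner variables are not in $X$. We use its path database.

Suppose that a keyless atom has the item terms $(z_0;z_k)$. Following [10, Lemma 4.6], make its session uniform. Then $Q$ fails exactly when $j$ is above $i$ for every edge $ij$. This counts the linear extensions of a partial order of height two. (Isolated elements only contribute a known factor.)

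Otherwise, choose a keyless atom containing $z_0$ and one containing $z_k$, with these variables on the left. Their right terms are off the path. Make both sessions uniform, and let $S\subseteq U$ and $T\subseteq V$ be the cuts at the markers. Then $Q$ fails exactly when no edge joins $S$ and $T$. With $n$ left items, a given cut of size $a$ has probability $p_n(a)=a!\,(n-a)!/(n+1)!$.

We remove these weights by padding, as is done for the Shapley value in [12]. Start from a bipartite graph with sides of sizes $n$ and $n'$. Add $t$ and $t'$ nodes to the two sides, each adjacent to the whole opposite side. After subtracting the known probability that $S$ or $T$ is empty, we obtain

$$\sum_{a=1}^{n}\sum_{a'=1}^{n'}N_{a,a'}\;p_{n+t}(a)\;p_{n'+t'}(a'),$$

where $N_{a,a'}$ counts the independent sets of the original graph with $a$ and $a'$ nodes on the two sides.

Up to scaling of rows and columns, the matrix $(p_{n+t}(a))_{1\le t,a\le n}$ has the entries $(t+1)\cdots(t+n-a)$. These are polynomials in $t$ of degrees $0,\dots,n-1$, so the matrix is nonsingular. The same holds for $n'$, and hence for the tensor product. We recover all $N_{a,a'}$, and with them the number of independent sets. □

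### A.6 Proof of Lemma 5.5

**LEMMA 5.5.** *A reduced CQ with a fork is hard.*

PROOF. We count the independent sets of a graph $H$ with node set $U$. Let $V$ contain $r$ nodes for each edge of $H$, adjacent to its two ends, and $t$ pendant nodes attached to each node of $U$, where $r,t\ge1$. Take the path database of the fork, and make all sessions of $A$ and $B$ uniform.

Since $z_k$ does not occur in $A$, whether $A$ accepts $ij$ depends only on $i$. Let $S$ be the set of accepted $i$. If $z_0\in\mathrm{key}(A)$, each $i$ has its own two-item session, so $S$ is a uniform subset. Otherwise, $S$ is a cut of a uniform ranking. In both cases the probability of $S$ is a known positive number $p(|S|)$.

The atom $B$ has one session for each $j\in V$. As the path is induced, its only variable other than $z_k$ that can occur in $B$ is $z_{k-1}$. A pendant session accepts its edge with probability $1/2$. If $j$ has two neighbors and $s$ of them are in $S$, let $f(s)$ be the probability that $B$ rejects these $s$ edges. Then $f(0)=1$, and:

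| Case | $f(1)$ | $f(2)$ |
|---|---|---|
| $z_{k-1}$ does not occur in $B$ | 1/2 | 1/2 |
| $B$ compares $z_{k-1}$ with a non-idle term | 1/2 | 1/3 |
| $B$ compares $z_{k-1}$ with an idle variable | 1/3 | 0 |

With $\lambda(S)=\prod_{e\in E(H)}f(|S\cap e|)$, we get

$$\Pr(\neg Q)=\sum_{S\subseteq U}p(|S|)\,2^{-t|S|}\,\lambda(S)^r .$$

There are polynomially many possible values of $\lambda(S)$. Varying $t$ and $r$ gives Vandermonde systems, from which we obtain the number of sets $S$ with each nonzero value of $\lambda$.

In the first case, the value $2^{-|E(H)|}$ identifies the vertex covers, which are the complements of the independent sets. In the second, $S$ is independent exactly when $\lambda(S)$ is a power of $1/2$. In the third, it is independent exactly when $\lambda(S)\neq0$. □

### A.7 Proof of Lemma 5.6

**LEMMA 5.6.** *A reduced CQ with a crossing $(A,B,u,v)$ is hard if (1) the crossing is not thin; or (2) it is thin and some p-atom has both $u$ and $v$ in its key; or (3) it is thin and $(A',B,u,v)$ is a thin crossing for some $A'\neq A$.*

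PROOF. We count the perfect matchings of a 3-regular bipartite graph $H$ with $n$ nodes on each side. We use path databases for the path $u,v$, and assume that $v$ and $u$ are the left terms of $A$ and $B$. Each $i\in U$ has a session of $A$, and each $j\in V$ has a session of $B$. Each of these ranks the neighbors of its node and a marker. If the right term is idle, the session rejects only the edge to its last item, if there is one. Otherwise, it accepts the edges to the items above the marker.

*Case 1.* By symmetry, assume that $A$ has no idle variable. Let $U$ be the node set of $H$. Let $V$ contain the edges of $H$, adjacent to their ends, and three pendant nodes for each $i\in U$. Use two-item Mallows models so that these three accept with probabilities $a_1,a_2,a_3\in[1/2,1)$. Make all other sessions of $A$ and $B$ uniform.

A uniform ranking can be drawn by giving the items independent uniform scores. Conditioning on the score of the marker, the session of $i$ accepts its edges independently with a probability $p_i$, and the $p_i$ are independent and uniform in $[0,1]$. The session of an edge of $H$ accepts a given end with probability $b\in\{1/2,2/3\}$, and both ends with probability $1/3$. Given the $p_i$, the edge $ii'$ of $H$ therefore contributes to $\Pr(\neg Q)$ the factor

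$$1-b(p_i+p_{i'})+\tfrac13p_ip_{i'}=(1-bp_i)(1-bp_{i'})+\gamma\,p_ip_{i'},\qquad\gamma=\tfrac13-b^2\neq0.$$

The pendant nodes of $i$ contribute $h(p_i)$, where $h(p)=\prod_{c=1}^3(1-a_cp)$. Expanding and integrating gives $\Pr(\neg Q)=\Phi(h)$, where

$$\Phi(h)=\sum_{M\subseteq E(H)}\gamma^{|M|}\prod_{i\in U}\mu_{\deg_M(i)}(h),\qquad\mu_k(h)=\int_0^1p^k(1-bp)^{3-k}h(p)\,dp .$$

This formula defines $\Phi$ on all polynomials $h$ of degree at most three. It is homogeneous of degree $2n$ in the four coefficients of $h$.

The values of $\Phi$ on a grid with $2n+1$ choices for each $a_c$ determine it. Indeed, a homogeneous polynomial of degree $2n$ that vanishes on this grid vanishes for all complex $a_c$. It then vanishes for all $h$ with $h(0)=1$, and so identically. Hence we find the $O(n^3)$ coefficients of $\Phi$ by solving a linear system.

The polynomials $p^k(1-bp)^{3-k}$ form a basis of the polynomials of degree at most three, so the linear map $h\mapsto(\mu_0,\dots,\mu_3)$ is invertible. Choose $h$ with image $(0,1,0,0)$. Then $\Phi(h)$ is $\gamma^n$ times the number of perfect matchings.

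*Case 2.* Use $H$ itself as the bipartite graph, and make the sessions of $A$ and $B$ uniform. Each node rejects each of its three edges with probability $1/4$, and rejects none with probability $1/4$. The third atom has a two-item session for each edge. Let it reject with probability $\varepsilon\in(0,1/2]$.

Suppose that $R$ nodes reject an edge, and that $D$ edges are rejected at both ends. Then $Q$ fails with conditional probability $\varepsilon^{3n-R+D}$. Expand $\varepsilon^D$ as the sum of $(\varepsilon-1)^{|M|}$ over the sets $M$ of doubly rejected edges. Such sets are matchings, and taking expectations node by node gives

$$\Pr(\neg Q)=\varepsilon^{3n}\Big(\frac{\varepsilon+3}{4\varepsilon}\Big)^{2n}\sum_{M\text{ matching}}\Big(\frac{\varepsilon-1}{(\varepsilon+3)^2}\Big)^{|M|}.$$

The function $(\varepsilon-1)/(\varepsilon+3)^2$ is strictly increasing on $(0,1/2]$. So interpolation gives the number of matchings of size $n$.

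*Case 3.* Let $W_1$ and $W_2$ be the sides of $H$. Take $U=W_1\cup W_2$ and $V=E(H)$, joined by the $6n$ incidences. Make uniform all sessions of $A$ and $B$, and the sessions of $A'$ at $W_2$. These are $6n$ sessions, and each rejects at most one incidence. So $Q$ fails exactly when they reject $6n$ distinct incidences.

In such an outcome, $B$ rejects one incidence of each edge of $H$. Consider the edges whose other incidence is at $W_1$. Each node of $W_1$ rejects one incidence and each node of $W_2$ rejects two, so these edges form a perfect matching. Conversely, a perfect matching determines the outcome up to exchanging the roles of $A$ and $A'$ at each node of $W_2$. Hence $\Pr(\neg Q)$ is $2^n\,4^{-3n}\,3^{-3n}$ times the number of perfect matchings. □
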